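# PAC stability for every agent: logarithmic sample complexity of the relative ζ-core with private sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uncertain coalitional games with nonnegative values, in which each of $N$ agents privately samples the values of the coalitions it can join. We ask how many samples an agent needs for the probability that it belongs to a blocking coalition to be at most $\epsilon$, with confidence $1-\beta$. Existing a priori bounds are linear in $N$, and for exact stability this is unavoidable. Suppose instead that a coalition blocks only if it is underpaid by more than a fraction $\zeta$ of its value. If the scenario core is non-empty and coalitions have at most $\kappa$ members, we prove that $O\big((\zeta^{-2}\ln(\kappa/\zeta)+\ln(1/\beta))/\epsilon\big)$ samples suffice, however many other agents there are and however few samples they hold. This order is optimal for small $\zeta,\epsilon,\beta$ when $\kappa\ge\zeta^{-5}$ and $N\ge2\kappa^2$. Without any assumption on the core, $K$ samples per agent allow the largest expected relative excess to be minimized to within $O(\sqrt{\ln(N/\beta)/K})$. Finally, for fixed small $\eta\le\zeta$, we consider games in which some allocation exposes every agent to risk at most $\eta$. With tolerance $\zeta$, risk $2\eta/\zeta$ is then attainable with $O(\ln N)$ samples per agent, whereas risk $\eta/(48\zeta)$ requires $\Omega(\sqrt N)$.

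## 1 Introduction

Large multi-agent systems, such as energy communities and matching markets, hold together only if no group of participants gains by leaving. Coalitional games express this requirement through the core. When coalition values are uncertain, stability has to be assessed from data. Pantazis et al. (2022) did so with the scenario approach, for samples shared by all agents.

Pantazis et al. (2023) introduced *private sampling*, in which each agent checks its own coalitions against its own samples. Their probably approximately correct (PAC) guarantees are assembled from individual risks, namely the probabilities that a given agent finds itself in a blocking coalition. The a priori bound on this risk comes from the support rank of Schildbach et al. (2013). That rank is of order $N$ as soon as an agent may pair up with any other, so each participant must collect data in proportion to the whole population. Garatti et al. (2026) recently sharpened the general theory of private datasets (Falsone et al., 2020) by treating the individual risks collectively. Their certificates depend on the number of support scenarios, which for a single agent can again be of order $N$. In collaborative learning (Blum et al., 2017; Zhang et al., 2023), adaptive sampling controls the *total* number of samples, but one party may have to supply a number proportional to the dimension.

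A different line of work learns the core of a fixed game from randomly drawn coalitions (Balcan et al., 2015). There, logarithmic sample sizes are known for additive approximations (Balkanski et al., 2017; Yan and Procaccia, 2021). Those results concern a single distribution, and each sample is a single constraint. With private sampling, one sample can carry exponentially many constraints of very different magnitudes, and $N$ separate risks must be controlled.

We show that, with a small relative tolerance $\zeta$, an agent needs only logarithmically many samples. Values are nonnegative throughout. If the scenario core is non-empty and coalitions have at most $\kappa$ members, then for a suitably computed allocation the support rank can be replaced by $O(\zeta^{-2}\ln(\kappa/\zeta))$ (Theorem 1). For fixed $\zeta$, this is an exponential improvement when all coalitions may form. When coalitions have bounded size, it removes the dependence on $N$. The same bound gives exact stability if the grand coalition has a relative surplus $\zeta$. It is optimal among all rules, including centralized ones, for small $\zeta,\epsilon,\beta$ with $\kappa\ge\zeta^{-5}$ and $N\ge2\kappa^2$ (Theorem 2). Linearly many samples are needed if the tolerance is removed, or if the individual risks are replaced by the collective one (Proposition 1).

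We then drop the non-emptiness assumption. A one-pass algorithm minimizes the largest expected relative excess at the rate $\sqrt{\ln N/K}$, which is optimal for large $N$ and $\ln N\le K\le N$ (Theorem 3). Converting this into a bound on risk loses a factor $1/\zeta$. For small $\zeta$ and best risk at most $\zeta$, improving that factor beyond an absolute constant takes polynomially many samples (Theorem 4).

Both upper bounds exploit a property that general scenario programs lack: an agent belongs to every coalition it complains about. If a complaint multiplies the payoffs of the coalition's members, the agent's own payoff limits how often it can complain.

Several tools are borrowed. The update in Algorithm 1 comes from multiplicative methods for covering programs (Garg and Könemann, 2007; Buchbinder and Naor, 2009). The closest is that of Bhattacharya et al. (2023), who alternate increases with rescaling and bound the changes per variable polylogarithmically in the dimension and the range of the coefficients. To remove both dependences we use shifted weight classes, in the spirit of Gupta and Peng (2013). The step from few complaints to small risk is the stable compression argument of Bousquet et al. (2020). Algorithm 2 modifies the stochastic saddle-point method of Nemirovski et al. (2009), whose usual analysis needs a gradient bound that is unavailable here.

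## 2 Individual stability in stochastic coalitional games

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Let $\mathcal S$ be a known family of admissible coalitions, which are non-empty proper subsets of $\mathcal N$ with at most $\kappa$ members. The case $\kappa=N-1$ is allowed. Each $S\in\mathcal S$ has a measurable value $u_S(\xi)\ge0$, where $\xi$ has unknown distribution $\mathbb P$. The grand coalition has a deterministic value, normalized to $1$.

We write $x(S)=\sum_{j\in S}x_j$ and use $\|\cdot\|$ for the $1$-norm. An *allocation* is a point of $\Delta=\{x\ge0:\|x\|=1\}$. The *robust core* consists of the allocations with $x(S)\ge u_S(\xi)$ almost surely for all $S\in\mathcal S$.

**Assumption 1.** Agent $i$ draws $K_i\ge1$ samples $\xi_i^{(1)},\dots,\xi_i^{(K_i)}$ from $\mathbb P$, and all samples are independent. From $\xi_i^{(k)}$ it observes the values $u_S(\xi_i^{(k)})$ for $S\ni i$, and nothing else.

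These are the data that define the scenario core of Pantazis et al. (2023). A *rule* is any map, possibly randomized, from the observations of all agents to $\Delta$. We write $\Pr$ for probability over the samples and the randomness of the rule.

Every positive observation $u=u_S(\xi_i^{(k)})$ gives a *claim* $(S,u)$. A vector $y\ge0$ *covers* the claim if $y(S)\ge u$. Define
$$\Gamma=\min\{\|y\|: y\ge0\text{ covers all claims}\}.$$
The *scenario core* is the set of allocations that cover all claims. It is non-empty if and only if $\Gamma\le1$. This holds almost surely when the robust core is non-empty.

**Definition 1.** For $x\ge0$, the *relative excess* of agent $i$ is
$$z_i(x,\xi)=\max_{S\ni i,\ u_S(\xi)>0}\Big(1-\frac{x(S)}{u_S(\xi)}\Big)_+\in[0,1],$$
where an empty maximum is $0$. The *individual risk* at tolerance $\zeta\ge0$ and the *expected relative excess* are
$$V_i^\zeta(x)=\mathbb P\{z_i(x,\xi)>\zeta\},\qquad Z_i(x)=\mathbb E\,z_i(x,\xi).$$

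Thus $V_i^\zeta(x)$ is the probability that some coalition containing $i$ receives less than $1-\zeta$ times its value. The risk bounded through the support rank by Pantazis et al. (2023) is $V_i^0$. Their $\zeta$-core uses additive tolerances. Ours is relative, so it remains meaningful for coalitions that are worth only $1/N$.

## 3 Individual PAC stability guarantees with private sampling

### 3.1 A priori guarantees independent of the number of agents

Fix $\zeta\in(0,1/2]$ and set
$$L=\lceil13/\zeta\rceil,\quad \theta=1/L,\quad J=\lceil\log_{1+\theta}(\kappa L^2)\rceil,\quad B=(1+\theta)^J,\quad T=LJ.$$
Then $T=O(\zeta^{-2}\ln(\kappa/\zeta))$. We will use
$$B\ge\kappa/\theta^2,\qquad 2L^2\ln L\le T\le B^2. \tag{1}$$
The last inequality follows by multiplying $B\ge J\theta$ and $B\ge L^2$. Claims are ordered lexicographically by $(i,k,S)$.

**Algorithm 1 (Allocation by objections).**

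1. For each shift $s\in\{0,\dots,L-1\}$, set $y^s=0$. The *bands* of this shift are the intervals $[B^{s+lL},B^{s+(l+1)L})$, $l\in\mathbb Z$. Process the bands that contain the value of some claim, from the highest to the lowest, as follows.
   - Let $Q$ be the set of claims with value in the band that $y^s$ does not cover. Set $w=0$.
   - For $t=1,\dots,T$:
     - While $w$ fails to cover some claim of $Q$, take the first such claim $(S,u)$ and set $w_j\leftarrow(1+\theta)w_j+u/B$ for all $j\in S$. This step is an *objection* of value $u$ that *involves* the members of $S$.
     - Record $w^t=w$, and then set $w\leftarrow w/(1+\theta)$.
   - Set $y^s\leftarrow y^s+\frac1T\sum_{t=1}^Tw^t$.
2. Let $y$ be a vector of least norm among $y^0,\dots,y^{L-1}$. Return $x^*=y/\|y\|$, or the uniform allocation if $y=0$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 terminates, and $y$ covers all claims with $\|y\|\le(1+\zeta)\Gamma$. For every agent $i$ and every $\beta\in(0,1)$,*
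$$\Pr\Big\{V_i^0(y)\le\frac{28T+4\ln(1/\beta)}{K_i}\Big\}\ge1-\beta. \tag{2}$$
*This remains true if the observations of the other agents are fixed arbitrarily. Moreover:*

*(i) if the scenario core is non-empty, then $V_i^\zeta(x^*)\le V_i^0(y)$;*

*(ii) if $(1+\zeta)\Gamma\le1$, then $x^*$ lies in the scenario core and $V_i^0(x^*)\le V_i^0(y)$.*

*Proof:* **Step 1: objections within a band.** Fix a shift, a band, an agent $j$, a number $\alpha>0$ and an integer $p\ge1$. We show that
$$\#\{\text{objections in the band that involve } j \text{ and have value in }[\alpha,B^p\alpha]\}\le T+(p+1)J. \tag{3}$$
Consider the first $n\ge2$ such objections. Just after the first, $w_j\ge\alpha/B$. Just before the $n$-th, $w_j\le w(S)<B^p\alpha$. In between, $w_j$ grows by a factor of at least $1+\theta$ at least $n-2$ times. It is divided by $1+\theta$ at most $T-1$ times, and it never decreases otherwise. Hence
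$$(1+\theta)^{n-T-1}<B^{p+1}=(1+\theta)^{(p+1)J},$$
which proves (3).

Taking $p=L$ shows that at most $2T+J\le5T/2$ objections of a band involve $j$. In particular, the algorithm terminates. Each $w^t$ covers $Q$, and so does their average. The final $y^s$ therefore covers all claims.

**Step 2: objections across bands.** Let $[a,B^La)$ be the highest band in which an objection involves $j$. In the round $t$ of that objection, $w_j^t\ge a/B$. After this band, (1) gives
$$y_j^s\ge\frac a{BT}\ge\frac a{B^3}.$$
All values that lie two or more bands lower are smaller than $a/B^L$. A claim $(S,u)$ with such a value and with $j\in S$ is already covered, so it never enters $Q$. Thus $j$ is involved in at most two bands, and
$$\text{for each shift, at most } 5T \text{ objections involve any given agent.} \tag{4}$$

**Step 3: the cost.** An objection of value $u$ raises $\|w\|$ by
$$\theta w(S)+|S|u/B\le\theta(1+\theta)u.$$
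The division in round $t$ lowers $\|w\|$ by $\frac\theta{1+\theta}\|w^t\|$. Since $w$ starts at zero and stays nonnegative, the total decrease is at most the total increase. Let $U_s$ be the sum of the values of all objections of shift $s$, counted with repetition. Summing over bands gives
$$\|y^s\|\le(1+\theta)^2\,U_s/T. \tag{5}$$

Let $v\ge0$ cover all claims, with $\|v\|=\Gamma$. Every claim satisfies $\sum_{j\in S}\min\{v_j,u\}\ge u$. By (1), the members with $u>\theta Bv_j$ contribute at most $\kappa u/(\theta B)\le\theta u$ to this sum. Therefore
$$(1-\theta)U_s\le\sum_{j:\,v_j>0}\ \sum_{\substack{\text{objections involving } j\\ \text{with } u\le\theta Bv_j}}\min\{v_j,u\}.$$

Fix $j$ with $v_j>0$. By (4), the objections with $u<\theta v_j$ contribute at most $5\theta Tv_j$. The others have value in $I_j=[\theta v_j,B\theta v_j]$. By (3) with $p=1$, they contribute at most $(1+2\theta)Tv_j$ for each band that meets $I_j$.

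The interval $(\theta v_j,B\theta v_j]$ contains exactly one integer power of $B$. Hence $I_j$ meets two bands for one shift, and one band for each of the other $L-1$ shifts. Averaging over $s$ and using (5),
$$\|y\|\le\frac1L\sum_s\|y^s\|\le\frac{(1+\theta)^2\big[(1+2\theta)(1+\theta)+5\theta\big]}{1-\theta}\,\Gamma\le(1+13\theta)\Gamma\le(1+\zeta)\Gamma,$$
where we used $\theta\le1/26$.

**Step 4: the risk.** Fix $i$ and the observations of all other agents. Let $\epsilon$ denote the bound in (2), and put $R=5T$. We may assume $K_i\ge2R$, since otherwise $\epsilon>1$. Partition the sample indices of agent $i$ into $2R$ blocks, each of size at least $K_i/(4R)$. For a set $A$ of $R$ blocks, let $y^{s,A}$ be the result of shift $s$ when agent $i$ keeps only the samples in $A$.

Every objection that comes from a sample of agent $i$ involves $i$. By (4), some set $A$ contains all samples of $i$ that supply an objection in shift $s$. Deleting the samples outside $A$ does not change the run. Indeed, by induction, the first uncovered claim is the same at every step, and bands without objections contribute zero. So $y^s=y^{s,A}$, and this vector covers all claims of the deleted samples.

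Now fix $s$ and $A$ in advance. The vector $y^{s,A}$ is independent of the samples outside $A$, of which there are at least $K_i/4$. The probability that it has $V_i^0(y^{s,A})>\epsilon$ and still covers all their claims is at most $e^{-\epsilon K_i/4}$. A union bound over $s$ and $A$ gives
$$\Pr\{V_i^0(y)>\epsilon\}\le L\,4^{5T}e^{-7T}\beta\le Le^{-T/15}\beta\le\beta,$$
where the last step uses (1). This proves (2).

Finally, $\Gamma\le1$ implies $x^*\ge(1-\zeta)y$, which gives (i). Likewise $(1+\zeta)\Gamma\le1$ implies $x^*\ge y$, which gives (ii). ∎

An agent can therefore choose its sample size knowing only $\kappa$, $\zeta$ and its own $\epsilon$ and $\beta$. Bound (2) holds even if the others use wrong distributions, although their data may then raise $\Gamma$. To certify all agents simultaneously, replace $\beta$ by $\beta/N$.

### 3.2 Lower bounds on the number of private samples

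A coalition with $\kappa$ members is sampled by all of them, so one might expect pooling to remove the factor $\ln\kappa$. The next theorem shows that it does not. A bound of similar form is known for the iteration count of Lagrangian covering algorithms (Klein and Young, 2015). The bound below is statistical and applies to every rule.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\zeta\in(0,1/15]$, $\epsilon\in(0,1/10]$, $\beta\in(0,1/5]$, $\kappa\ge\zeta^{-5}$ and $N\ge2\kappa^2$. Let all coalitions with at most $\kappa$ members be admissible, and let Assumption 1 hold with $K_i=K$. Suppose that a rule satisfies $\Pr\{V_i^\zeta(x)>\epsilon\}\le\beta$ for every agent $i$ and every game with non-empty robust core. Then*
$$K\ge c\,\frac{\zeta^{-2}\ln\kappa+\ln(1/\beta)}{\epsilon}.$$

*Proof:* **Step 1: a set system.** Let $h$ be the largest power of two with $h\le1/(108\zeta^2)$. Let $r$ be the largest integer with $g:=h^22^r\le\kappa-1$, and put $d=hr$. The hypotheses give $h\ge2$, $h\ge1/(216\zeta^2)$ and $r\ge\frac15\log_2\kappa$. Hence
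$$d\ge\frac{\log_2\kappa}{1080\,\zeta^2}.$$
We construct subsets $A_1,\dots,A_d$ of a $g$-element set with the following property:

(P) For every choice of $A_l'\in\{A_l,A_l^c\}$, some probability vector $v$ satisfies $v(A_l')\ge\frac12+3\zeta$ for all $l$.

We use the standard BCH sample space (Alon et al., 1986) and the fourth moment method (Berger, 1997). For $(\alpha,\alpha')$ uniform in $\mathbb F_h^2$, define $\chi\in\{\pm1\}^h$ by $\chi_b=(-1)^{\mathrm{Tr}(\alpha b+\alpha'b^3)}$, $b\in\mathbb F_h$. A product of two distinct coordinates has mean zero. So does a product of four distinct coordinates, because $b_1+b_2+b_3+b_4=0$ implies
$$b_1^3+b_2^3+b_3^3+b_4^3=(b_1+b_2)(b_1+b_3)(b_2+b_3)\ne0.$$
Thus $\mathbb E\langle\chi,f\rangle^2=\|f\|_2^2$ and $\mathbb E\langle\chi,f\rangle^4\le3\|f\|_2^4$ for $f\in\mathbb R^h$. Hölder's inequality yields
$$\mathbb E|\langle\chi,f\rangle|\ge\|f\|_2/\sqrt3\ge\|f\|/\sqrt{3h}.$$

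Consider the $g$ points $(e_1\chi,\dots,e_r\chi)\in\{\pm1\}^d$, indexed by $(\alpha,\alpha')$ and $e\in\{\pm1\}^r$. The support function of their convex hull at $f=(f_1,\dots,f_r)$ is
$$\max_\chi\sum_{m=1}^r|\langle\chi,f_m\rangle|\ge\|f\|/\sqrt{3h}\ge6\zeta\|f\|.$$
The hull therefore contains $[-6\zeta,6\zeta]^d$. Let $A_l$ index the points whose $l$-th coordinate is $+1$. Writing each vertex of this cube as a convex combination of the points proves (P).

**Step 2: the game.** Take $g$ groups $G_1,\dots,G_g$ of $g$ agents each, and $4g$ further agents called *brokers*. This uses at most $2\kappa^2$ agents, and any others are idle. Independently for each pair $(a,l)$ with $a\le g$ and $l\le d$, a hidden fair sign determines whether $A_{a,l}\subset G_a$ is a copy of $A_l$ or of its complement. Given the signs, a scenario is generated as follows.

- For every broker $i$ and every $a$, the coalition $\{i\}\cup G_a$ has value $1/g$.
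- With probability $10\epsilon$, the scenario picks a uniform pair $(a,l)$. Then $\{i\}\cup A_{a,l}$ has value $(\frac12+3\zeta)/g$ for every broker $i$.

All other values are zero. Giving each group a total of $1/g$, distributed as in (P), yields a point of the robust core.

**Step 3: what the brokers require.** Call a broker *content* if $V_i^\zeta(x)\le\epsilon$. Call group $a$ *light* if $x(G_a)\le(1+2\zeta)/g$. Call $(a,l)$ *bad* if $a$ is light and $x(A_{a,l})\le x(G_a)/2$.

Suppose that at least $2g$ brokers are content, and let $i$ be the lowest paid among them. Then $x(G_a)\ge(1-\zeta)/g-x_i$ for all $a$, so
$$1\ge2gx_i+(1-\zeta)-gx_i.$$
It follows that $x_i\le\zeta/g$ and that $x(G_a)\ge(1-2\zeta)/g$ for all $a$. The groups receive at most $1$ in total, so at least $g/2$ of them are light. For a bad pair,
$$x(\{i\}\cup A_{a,l})\le(\tfrac12+2\zeta)/g<(1-\zeta)(\tfrac12+3\zeta)/g.$$
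Since $i$ is content, at most $gd/10$ pairs are bad.

**Step 4: what the data reveal.** Call $(a,l)$ *exposed* if it is picked in a sample of a broker or of a member of $G_a$. The expected number of exposed pairs is at most
$$10\epsilon K\,(4g+g^2/g)=50\epsilon Kg.$$
Suppose that $K\le d/(2000\epsilon)$. By Markov's inequality, with probability at least $0.9$ no more than $gd/4$ pairs are exposed.

Condition on all picks, on the signs of the exposed pairs and on the randomness of the rule. This determines $x$, while the other signs remain independent and fair. Assume that at most $gd/4$ pairs are exposed. Either fewer than $g/2$ groups are light, or the light groups contain at least $gd/4$ unexposed pairs. In the second case, each of these pairs is bad independently with probability at least $1/2$. Then, with probability at least $1/2$, at least $gd/8$ pairs are bad.

By Step 3, with overall probability at least $0.45$, fewer than half of the brokers are content. Hence, for some signs and some broker $i$, we have $\Pr\{V_i^\zeta(x)>\epsilon\}\ge0.225>\beta$. This contradiction shows that $K>d/(2000\epsilon)$.

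**Step 5: the confidence term.** For $j\in\{1,2\}$, consider the game in which $u_{\{j\}}=1$ with probability $2\epsilon$, and all values are otherwise zero. With probability $(1-2\epsilon)^K\ge e^{-3\epsilon K}$, all observations are zero. On that input, for at least one $j$, the rule returns $x_j\le1/2$ with probability at least $1/2$. In game $j$ this gives $V_j^\zeta(x)=2\epsilon$. So $\beta\ge\frac12e^{-3\epsilon K}$, and $K\ge\ln(1/\beta)/(6\epsilon)$. Averaging the two lower bounds completes the proof. ∎

In the range of Theorem 2 we have $\ln(\kappa/\zeta)\le\frac65\ln\kappa$, so Theorems 1 and 2 match up to an absolute constant. If all proper coalitions are admissible and $N\ge8\zeta^{-10}$, the construction applies with $\lfloor\sqrt{N/2}\rfloor$ in place of $\kappa$. For $\zeta,\epsilon,\beta$ as in Theorem 2, the sample complexity per agent is then
$$\Theta\Big(\frac{\zeta^{-2}\ln N+\ln(1/\beta)}{\epsilon}\Big).$$

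Both the tolerance and the individual form of the guarantee are needed for a logarithmic bound.

**Proposition 1.** *Let $N=2n+1$ and $\epsilon\in(0,1/10]$, let all proper coalitions be admissible, and let Assumption 1 hold with $K_i=K$. A rule that achieves either of the following on all games with non-empty robust core must have $K>n/(2400\epsilon)$:*

*(i) $\Pr\{V_i^0(x)>\epsilon\}\le1/5$ for every $i$;*

*(ii) $\Pr\{V(x)>\epsilon\}\le1/5$, where $V(x)=\mathbb P\{\max_iz_i(x,\xi)>1/5\}$.*

*Proof:* Take one broker $i_0$ and $n$ pairs of agents. Pair $a$ has a hidden member $j_a$, chosen uniformly and independently. With probability $10\epsilon$, a scenario picks a uniform $a$. In case (i), $\{i_0,j_a\}$ then has value $1/n$, and $\mathcal N\setminus\{i_0\}$ has value $1$ in every scenario. In case (ii), $\{j_a\}$ then has value $1/n$. All other values are zero. Paying $1/n$ to each $j_a$ gives a point of the robust core.

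Call an agent *underpaid* if it receives less than $4/(5n)$. At most $5n/4$ agents are not underpaid, so at least $3n/8$ pairs contain an underpaid agent.

Call a pair *exposed* if it is picked in a sample of the broker or of one of its members. If $K\le n/(2400\epsilon)$, the expected number of exposed pairs is at most $30\epsilon K\le n/80$. With probability at least $0.9$, at most $n/8$ pairs are exposed, and then at least $n/4$ unexposed pairs contain an underpaid agent. Conditioning as in Step 4 above, at least $n/8$ hidden members are underpaid with probability at least $0.45$.

On this event, $V(x)>\epsilon$ in case (ii). In case (i), fix an agent $j\ne i_0$. If $x_{i_0}>0$ then $V_j^0(x)=1$, and otherwise $V_{i_0}^0(x)>\epsilon$. Since $0.45>2/5$, each guarantee fails for some choice of the hidden members. ∎

## 4 The case of empty core

### 4.1 Guarantees on the expected relative excess

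Rare large values can make the scenario core empty and $\Gamma$ arbitrarily large. We now assume nothing about the core, and compete with the best allocation in terms of the convex functions $Z_i$. Let $K_i=K$. Each agent may declare a target $\eta_i\in[0,1]$, and we minimize
$$F(x)=\max_i\,\big(Z_i(x)-\eta_i\big).$$
With zero targets, this is a stochastic least-core problem.

The subgradients of $z_i$ have size $1/u_S(\xi)$, which is unbounded. We therefore clip the steps and subtract each step size from the agent's loss. The total amount subtracted will be bounded through the agent's own weight. In this section, $\theta=\sqrt{\ln N/K}$.

**Algorithm 2 (One-pass allocation).** Set $w=(1,\dots,1)$. For $t=1,\dots,K$:

1. Let $p^t\in\Delta$ be given by $p_i^t\propto\exp\big(\theta\sum_{t'<t}h_{t',i}\big)$.
2. For $i=1,\dots,N$ in turn:
   - Set $x^{t,i}=w/\|w\|$ and $z_{t,i}=z_i(x^{t,i},\xi_i^{(t)})$.
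   - If $z_{t,i}=0$, set $a_{t,i}=0$. Otherwise, let $S\ni i$ attain $z_{t,i}$, and let $u$ be its value. Set $a_{t,i}=\min\{1,\theta p_i^t/u\}$, and multiply $w_j$ by $1+a_{t,i}$ for all $j\in S$.
   - Set $h_{t,i}=z_{t,i}-a_{t,i}-\eta_i$.
3. Set $x^t=w/\|w\|$.

Return $\bar x=\frac1K\sum_tx^t$.

**Theorem 3.** *Let Assumption 1 hold with $K_i=K$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$F(\bar x)\le\min_{\Delta}F+6\sqrt{\frac{\ln N}K}+\sqrt{\frac{2\ln((N+1)/\beta)}K}. \tag{6}$$
*Conversely, let $N\ge2^{16}$ and $\ln N\le K\le N$, let the singletons be admissible, and let the targets be zero. For every rule there is a game in which $F(x)\ge\min_\Delta F+\frac1{16}\sqrt{\ln N/K}$ with probability at least $1/2$.*

*Proof:* We may assume $\theta\le1/6$, since otherwise (6) is trivial. Note that $\ln N=\theta^2K$. Let $v$ minimize the continuous function $F$, and put $z^\circ_{t,i}=z_i(v,\xi_i^{(t)})$.

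**Step 1: growth of the weights.** Consider one update, omit the indices, and write $\mu=\theta p_i^t$. The update multiplies $\|w\|$ by $1+a\,x(S)$, and
$$a\,x(S)=au(1-z)\le\mu(1-z).$$
A whole round therefore multiplies $\|w\|$ by at most $e^\theta$.

Every update made by agent $i$ multiplies $w_i$ by $1+a\ge2^a$. At the end, $w_i\le\|w\|\le Ne^{\theta K}$. Hence
$$\sum_ta_{t,i}\le\frac{(\theta^2+\theta)K}{\ln2}\le1.7\,\theta K. \tag{7}$$
Weights never decrease, so $x^t\ge e^{-\theta}x^{t,i}$. This gives $1-z_i(x^t,\xi)\ge e^{-\theta}(1-z_i(x^{t,i},\xi))$ for every $\xi$, and thus
$$Z_i(x^t)\le Z_i(x^{t,i})+\theta. \tag{8}$$

**Step 2: comparison with $v$.** The potential $D=\sum_jv_j\ln(\|w\|/w_j)$ is nonnegative and starts at $\ln N$. We claim that the step of agent $i$ raises it by at most $\mu(z^\circ-z+a)$. This is clear if $z=0$. Otherwise the change is
$$\ln(1+a\,x(S))-v(S)\ln(1+a)\le\mu(1-z)-(1-z^\circ)\,u\,(a-a^2/2).$$
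If $a=1$, the right side is at most $\mu(a-z)$. If $a<1$, then $au=\mu$, and the right side is at most $\mu(z^\circ-z+a/2)$. This proves the claim. Summing over all steps and dividing by $\theta$,
$$\sum_t\langle p^t,h_t\rangle\le\sum_t\langle p^t,z_t^\circ-\eta\rangle+\theta K. \tag{9}$$

**Step 3: comparison among agents.** Since $h_{t,i}\in[-2,1]$, Hoeffding's lemma gives
$$\ln\sum_ip_i^te^{\theta h_{t,i}}\le\theta\langle p^t,h_t\rangle+\tfrac98\theta^2.$$
The left sides sum over $t$ to $\ln\big(\frac1N\sum_i\exp(\theta\sum_th_{t,i})\big)$. So for every $i$,
$$\sum_th_{t,i}\le\sum_t\langle p^t,h_t\rangle+\tfrac{17}8\theta K. \tag{10}$$

**Step 4: concentration.** Put $\tau=\sqrt{\ln((N+1)/\beta)/(2K)}$. The vector $p^t$ is determined before round $t$, and $x^{t,i}$ is determined before $\xi_i^{(t)}$ is used. Apply the Azuma–Hoeffding inequality $N+1$ times, with increments whose conditional range has length one. With probability at least $1-\beta$,
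$$\frac1K\sum_t\langle p^t,z_t^\circ-\eta\rangle\le F(v)+\tau,\qquad\frac1K\sum_t\big(Z_i(x^{t,i})-z_{t,i}\big)\le\tau\quad\text{for all }i.$$
Combining these inequalities with (7)–(10) and the convexity of $Z_i$ gives
$$Z_i(\bar x)-\eta_i\le F(v)+\big(1.7+1+1+\tfrac{17}8\big)\theta+2\tau.$$
This proves (6).

**Step 5: the converse.** Put $\gamma=\theta/8\le1/8$. Only singletons have non-zero values, and these are independent Bernoulli variables. In game $0$ all means are $1/2$. In game $j\ge1$, the mean of agent $j$ is raised to $1/2+\gamma$.

In game $j$, paying everything to $j$ shows that $\min F\le1/2$. Outside the event $E_j=\{x_j>\gamma/2\}$, we have
$$F(x)\ge(\tfrac12+\gamma)(1-x_j)\ge\tfrac12+\tfrac\gamma2.$$
At most $2/\gamma$ of the events $E_j$ occur together. So for some $j$,
$$\Pr\nolimits_0(E_j)\le\frac2{\gamma N}\le\frac{16}{\sqrt N}\le N^{-1/4}.$$
The relative entropy of the data in game $j$ with respect to game $0$ is at most $4\gamma^2K=(\ln N)/16$. The data processing inequality gives
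$$\Pr\nolimits_j(E_j)\le\frac{(\ln N)/16+\ln2}{(\ln N)/4}\le\frac12.\qquad∎$$

Theorem 3 also has a collective consequence. Suppose that $v$ is in the robust core, and consider a subsidy of $z_i(\bar x,\xi)v_i$ to each agent $i$ once $\xi$ is realized. A coalition that is short by a fraction $e$ of its value receives at least $e\,v(S)\ge e\,u_S(\xi)$. The subsidy therefore satisfies *all* coalitions exactly, and its expected total is at most $\max_iZ_i(\bar x)$. With zero targets and confidence $1-\beta$, the expected cost of keeping the grand coalition together is thus $O(\sqrt{\ln(N/\beta)/K})$.

### 4.2 Guarantees on the risk

Markov's inequality gives $V_i^\zeta\le Z_i/\zeta$. The factor $1/\zeta$ might appear to be an artifact of the convex loss. Up to a constant, it marks the limit of what logarithmically many samples can achieve.

**Theorem 4.** *Let Assumption 1 hold with $K_i=K$. For $\eta>0$, consider the games in which some allocation $v$ satisfies $\max_iV_i^0(v)\le\eta$.*

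*(i) If $K\ge56\,\eta^{-2}\ln((N+1)/\beta)$, then with probability at least $1-\beta$, Algorithm 2 with zero targets achieves $\max_iV_i^\zeta(\bar x)\le2\eta/\zeta$ for all $\zeta>0$.*

*(ii) Let $\eta\le\zeta\le1/24$ and $N\ge\zeta^{-2}$, and let all proper coalitions be admissible. If a rule achieves $\max_iV_i^\zeta(x)\le\eta/(48\zeta)$ with probability at least $1/2$ in all these games, then*
$$K\ge\frac{\zeta\sqrt N}{220\ln(1/\zeta)}.$$

*Proof:* Part (i) follows from (6), the bound $Z_i(v)\le V_i^0(v)$ and Markov's inequality.

For (ii), one set of agents will force the rule to commit to a guess about a hidden codeword, and a second set will detect wrong guesses. Hiding the codeword in a random subset of a code adapts an idea of Feldman (2016).

**Step 1: a code.** Let $q$ be the largest even integer with $q\le1/(12\zeta)$, so that $q\ge1/(24\zeta)$. Put
$$n=\lfloor\sqrt{N/3}/q\rfloor\ge5\zeta\sqrt N,\qquad m=nq,\qquad M=\lfloor e^{n/16}\rfloor.$$
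A *half* is a sequence $H=(H_1,\dots,H_n)$ of $q/2$-element subsets of $\{1,\dots,q\}$. There is an indexed list $\mathcal C$ of $M$ words in $\{1,\dots,q\}^n$ such that, for every half $H$, the set
$$\Lambda(H)=\{c\in\mathcal C: c_b\in H_b\text{ for more than }3n/4\text{ indices }b\}$$
has fewer than $16q$ elements. Indeed, a uniform word meets this condition with probability at most $e^{-n/8}$. A random list therefore fails with probability at most $2^{qn}(Me^{-n/8})^{16q}<1$.

**Step 2: the game.** There are $m$ groups $G_a$, each consisting of $n$ blocks of $q$ *workers*. Each block also has $q$ *inspectors* of its own, who are not members of $G_a$. There are $m$ brokers. This uses $2m^2+m\le N$ agents, and any others are idle.

Put $\lambda=1/(mn(q-1))$. For a word $c$, let $v^c$ be the vector on a group that pays $0$ to worker $c_b$ of each block $b$, and $\lambda$ to all other workers. Its total is $1/m$. Each group has a hidden word $c^a$, chosen uniformly and independently from $\mathcal C$. A scenario consists of three independent parts.

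- Every group $G_a$ has value $1/m$.
- With probability $q\eta$, a uniform $j\in\{1,\dots,q\}$ is drawn. In every block, each pair formed by an inspector and worker $j$ then has value $\lambda$.
- A uniform group $a$ is picked, together with a set $Y\subseteq\mathcal C$. This set contains $c^a$, and contains each other word independently with probability $\pi=1/(32q)$. For every broker $i$ and every $S\subseteq G_a$, the coalition $\{i\}\cup S$ has value $\min_{c\in Y}v^c(S)$.

All other values are zero. The allocation that uses $v^{c^a}$ in each group can only violate constraints of the second kind. It exposes each agent to risk at most $\eta$, as required.

**Step 3: a successful rule must guess.** Put $\epsilon=q\eta/2$, so that $\eta/(48\zeta)\le\epsilon\le1/24$. For an allocation $x$, let $H^a$ be the half formed by the $q/2$ lowest paid workers of each block of $G_a$, with ties broken by index. Call group $a$ *guessed* if $c^a\in\Lambda(H^a)$. We claim that $\max_iV_i^\zeta(x)\le\epsilon$ forces more than $m/4$ groups to be guessed.

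Let $t_{a,b}$ be the lowest payoff of an inspector of block $b$ in group $a$. The first part of the scenario forces $x(G_a)\ge(1-\zeta)/m$. Hence the numbers
$$\omega_a=x(G_a)-\frac{1-\zeta}m+q\sum_bt_{a,b}$$
are nonnegative. Together with the brokers' payoffs, they sum to at most $\zeta$. So some broker $i$ has $x_i\le\zeta/m$, and at least $m/2$ groups have $\omega_a\le2\zeta/m$.

Consider such a group. The lowest paid inspector of block $b$ has risk at most $q\eta/2$. Therefore each of the $q/2$ best paid workers of that block receives at least $(1-\zeta)\lambda-t_{a,b}$. Subtracting their payoffs from $x(G_a)$ gives
$$x_i+x(H^a)\le\frac{3\zeta}m+\frac{1-\zeta}m\cdot\frac{q-2}{2(q-1)}.$$
On the other hand, every $c\in\mathcal C\setminus\Lambda(H^a)$ satisfies
$$v^c(H^a)\ge\lambda\Big(\frac{nq}2-\frac{3n}4\Big)=\frac1m\cdot\frac{q-3/2}{2(q-1)}.$$
Since $12\zeta(q-1)<1-\zeta$, we obtain $x_i+x(H^a)<(1-\zeta)v^c(H^a)$ for all these $c$.

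Thus $z_i(x,\xi)>\zeta$ whenever the scenario picks $a$ and $Y$ misses $\Lambda(H^a)$. If $a$ is not guessed, $Y$ misses $\Lambda(H^a)$ with probability at least $1-16q\pi=1/2$. If at most $m/4$ groups were guessed, we would get $V_i^\zeta(x)\ge\frac14\cdot\frac12>\epsilon$. This proves the claim.

**Step 4: guessing is unlikely.** Fix $a$. Let $\nu$ be the number of samples that pick $a$ and are drawn by a broker or by a worker of $G_a$. Then $\mathbb E\nu=2K$, so $\Pr\{\nu>32K\}\le1/16$. The observations depend on $c^a$ only through the sets $Y_1,\dots,Y_\nu$ of these samples.

Condition on the groups picked in all samples, the second parts of all samples, the words and sets of the other groups, and the randomness of the rule. Then $H^a$ is a function of $Y_1,\dots,Y_\nu$. Let $\mathbb Q$ be the law under which every word enters each of these sets independently with probability $\pi$. Given $c^a=c$, the true law is $\mathbb Q$ conditioned on an event of probability $\pi^\nu$. The conditional probability that $a$ is guessed is therefore at most
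$$\frac1M\sum_{c\in\mathcal C}\pi^{-\nu}\,\mathbb Q\{c\in\Lambda(H^a)\}\le\frac{16q\,(32q)^\nu}M.$$

If $(32q)^{32K+1}\le M/8$, each group is guessed with probability at most $1/8$. By Markov's inequality and Step 3, the rule then succeeds with probability less than $1/2$ on average over the hidden words, a contradiction. Hence
$$(32q)^{32K+1}>M/8\ge e^{n/16}/16,$$
which implies $34K\ln(32q)>n/16$. The result follows from $n\ge5\zeta\sqrt N$ and $\ln(32q)\le2\ln(1/\zeta)$. ∎

## 5 Conclusion

For games with nonnegative values and a non-empty scenario core, a relative tolerance makes the number of samples an agent needs logarithmic in the largest coalition size, with no other dependence on the population. When the core is empty, logarithmically many samples in $N$ still control the expected relative excess. They control the risk only up to a factor of order $1/\zeta$.

Two questions remain open. Theorem 2 requires $\kappa\ge\zeta^{-5}$, so it does not determine the optimal dependence on $\zeta$ for small coalitions, as in matching markets. Also, our lower bounds use the local observations of Assumption 1 and games that need not be monotone. Monotone games may require fewer samples, because an agent can then learn about other coalitions through their supersets.
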